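\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\tO}{\widetilde{O}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\bf Proof. }}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Exponential Quantum Advantage for Single-Server\\
Private Information Retrieval\\ with a Truthful Server or a Short Hint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Private information retrieval (PIR) lets a user read one bit of an $n$-bit
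database without revealing which bit. With one unrestricted server and no set-up,
this takes $\Omega(n)$ communication, classical or quantum. We show that
polylogarithmically many qubits suffice, with statistical security and no
computational assumption, in each of two settings. In the first, the server may
do anything except give a false answer when asked, classically and in the clear,
for a symbol of the encoded database. In the second, the server is arbitrary,
but the user has read the database once and kept a secret classical hint of
polylogarithmic length. The hint renews itself during each retrieval, and $Q$
retrievals have error $Q2^{-\lambda}$ at cost $\poly(\lambda,\log n)$ each.
Classical schemes need $\Omega(n)$ bits in the first setting and
$n/\mathrm{polylog}(n)$ bits per retrieval in the second, so both separations are
exponential and unconditional. Our protocols are interactive, assume noiseless
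channels, and stop if the server is caught cheating. Given quantum random access
to a classical table of about $n^{1+\alpha}$ bits, for any fixed $\alpha>0$, the
honest server also runs in polylogarithmic time.
\end{abstract}

\section{Introduction}

A private information retrieval (PIR) scheme lets a user obtain the bit $x_i$ of
a database $x\in\bits^n$ while hiding $i$ from the servers that store $x$. Chor et
al.~\cite{cgks} introduced the notion and proved that with a single server of
unlimited computing power, $n$ bits must be exchanged. With several servers that
do not talk to each other, one can do far better.

For example, extend $x$ to a multilinear polynomial $P$ in $\log n$ variables over
a small finite field, so that $x_i$ is the value of $P$ at a known point. The user
draws a random curve of degree $t$ through that point, sends $t\log n+1$ other
points of the curve to as many servers, and interpolates their
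answers~\cite{bf,bfkr,cgks}. Any $t$ of these queries are independent and uniform,
so only a server that collects more than $t$ of them learns anything. This suggests
a way to manage with one server:
\begin{quote}
Send the queries one at a time, and make sure that the server has forgotten each
query before it receives the next.
\end{quote}
Classically there is no way to make sure of this. In this paper we show that a
quantum user can come close enough, provided it has some means of learning a few
correct values of $P$ at random points.

Kerenidis and de Wolf~\cite{kdw} showed that one quantum query can do the work of
two classical ones, and used this to halve the number of servers in the best PIR
schemes of the time. They pointed out that this gave no proof of a quantum
advantage, for want of classical lower bounds. That obstacle is still there. The
published upper bound for two classical servers has fallen to $n^{o(1)}$~\cite{dg}
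and recently to $2^{O((\log\log n)^2)}$~\cite{bpp}, while the general lower bounds
remain logarithmic.

For one server the classical bound is strong, but Nayak~\cite{nayak} proved a
linear quantum lower bound as well (see also Baumeler and Broadbent~\cite{bb}).
The cheating server in that proof runs the protocol on a superposition of
databases. The known information-theoretic ways around the bound trust the
server's quantum operations. For a server that follows the protocol exactly, Le
Gall~\cite{legall} achieved $O(\sqrt n)$ qubits, and Kerenidis, Lauri\`ere, Le Gall,
and Rennela~\cite{kllr} achieved $\mathrm{polylog}(n)$ qubits, or $O(\log n)$ with a
linear amount of prior entanglement. Aharonov et al.~\cite{abcgls} extended the
privacy of such protocols to {\em specious} servers with a classical database. A
specious server must at all times be able to restore the joint state of an honest
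run. The quantum private queries of Giovannetti, Lloyd, and Maccone~\cite{glm} are
only cheat-sensitive: the server can read $i$, at the risk of being noticed.

A separate line of work allows {\em preprocessing}. The server may encode the
database~\cite{bim}, and the user may keep an $s$-bit secret hint about
it~\cite{ck}, computed for instance during one pass over
$x$~\cite{piano,isw}. Here too there is a strong classical bound. To make
$\Theta(s)$ retrievals with information-theoretic privacy, a user must communicate
$\Omega(n/s)$ bits per retrieval, as shown by Hoover, Persiano, and Yeo~\cite{hpy}.
So either the hint or the communication has size $\Omega(\sqrt n)$.

\subsection{Our results: Truthful servers}

Let $C(x)$ be the table of values of a low-degree extension of $x$. A {\em look-up}
is a classical request, made in the clear, for one symbol of $C(x)$. We call a
server {\em truthful} if it never answers a look-up with a wrong symbol. It may
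refuse to answer, it may remember all look-ups, and it may treat quantum messages
in any way it likes. Our first result is that this kind of integrity already
yields privacy (Theorem~\ref{thtruthful}):
\begin{quote}
There is a single-server quantum PIR scheme with $\tO(\lambda\log^2 n)$ qubits of
communication and error $2^{-\lambda}$ against every truthful server.
\end{quote}
Here and below $\lambda\geq\log\log n$, and $\tO$ hides one factor of
$\log(\lambda\log n)$. The error bounds both the leakage about $i$ and the
probability of accepting a wrong bit. There is no set-up and no prior entanglement.
Classically, truthfulness does not help, because the linear lower bound holds even
for a server that follows the protocol. The situation resembles quantum key
distribution~\cite{bb84}, where an authenticated public channel and an untrusted
quantum channel together give a private channel.

Truthfulness concerns only classical messages, so classical tools can enforce it.
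One can direct the look-ups to a second server (Corollary~\ref{cortwo}), or have
the owner of the database sign the symbols (Theorem~\ref{thsigned}). In the latter
case the signatures need to resist forgery only while the protocol runs.

\subsection{Our results: Arbitrary servers}

Our main result assumes nothing about the server. The user replaces the look-ups by
a hint, which is a list of random symbols of $C(x)$. Each retrieval uses up the
hint, but we can privately fetch more symbols than we use up, and so fetch the next
hint along with $x_i$ (Theorem~\ref{thhint}):
\begin{quote}
After one pass over the database, a user who keeps $\tO(\lambda\log^2 n)$ secret
classical bits can make $Q$ adaptive retrievals from a single arbitrary server,
with $\tO(\lambda\log^3 n)$ qubits of communication per retrieval and total error
$Q2^{-\lambda}$.
\end{quote}
The database is never read again. As far as we know, this is the first proof of an
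exponential quantum advantage in PIR against an unrestricted server. The table
compares the bounds, with the new ones in boldface.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
Server & User's hint & Classical & Quantum\\ \hline\hline
arbitrary & none & $\Theta(n)$ & $\Theta(n)$\\ \hline
truthful & none & $\Theta(n)$ & {\boldmath$\tO(\log^3 n)$}\\ \hline
arbitrary & $s=\tO(\log^3 n)$ bits & $\Omega(n/s)$ & {\boldmath$\tO(\log^4 n)$}\\ \hline
\end{tabular}
\caption{Communication per retrieval with one server, at error $1/n$ per retrieval}
\end{table}

All our schemes can be made {\em doubly efficient}, at the price of larger
polynomials in $\lambda$ and $\log n$. The server then stores a classical table of
$n^{1+\alpha}\poly(\lambda,\log n)$ bits, and answers each message with one query
to that table, in superposition. Classically, polylogarithmic time with one server
is known under the Ring-LWE assumption~\cite{lmw}; see~\cite{hr} for recent
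information-theoretic schemes with several servers. Appendix~\ref{appqubit} shows
that, again at polynomial cost, it is enough for the user to prepare and measure
single qubits.

We stress the limits of these results. The protocols take polylogarithmically many
rounds, their security is statistical, and they assume noiseless channels. A server
can always make the user abort, after which the hint is lost. We do not separate
quantum from classical communication in the one-round multi-server model
of~\cite{kdw}.

\subsection{Earlier ideas that we use}

The closest earlier protocol is that of Kerenidis et al.~\cite{kllr}, in which one
honest quantum server plays the servers of a classical scheme in turn. Our test
state is the query on two positions from~\cite{kdw}. Superpositions are used as
decoys for a database in~\cite{glm} and more recently in~\cite{oqram}. Limiting the
number of corrupted virtual servers by spot checks follows the watchlists of Ishai,
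Prabhakaran, and Sahai~\cite{ips}, and an adversary who sees many shares of a secret
but has to give most of them up appears in the certified deletion work of Bartusek
and Raizes~\cite{br}. Our analysis replaces queries by halves of entangled pairs,
as in security proofs for key distribution~\cite{lc}. It also uses the fact that a
superposition of attacks on $t$ shares is defeated by $2t$-wise
independence~\cite{dfns}. What is new here is the proof that spot checks make
sequential queries private against an arbitrary coherent attack, and the
interleaving that lets a hint pay for its own replacement. The classical lower
bounds are not new, and we reprove them in Appendix~\ref{applower} only to have
them in our exact model.

\section{Preliminaries}

\subsection{Quantum}

We assume familiarity with density matrices, channels, and Kraus
operators~\cite{nc}. All spaces have finite dimension, and logarithms have base 2.
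The {\em distance} between states $\rho$ and $\sigma$ is
$\frac12\|\rho-\sigma\|_1$. Channels do not increase the trace norm of a Hermitian
operator.

A {\em query} to a string $y\in\Sigma^m$ is the isometry
\[
O:\ket{z}\mapsto\ket{z}\ket{y_z},\qquad z\in[m].
\]
We write
\[
\ket{\Phi}=\frac1{\sqrt m}\sum_z\ket z\ket z,\qquad
\ket{G}=(I\otimes O)\ket\Phi,\qquad \Pi=\ketbra GG.
\]
A server that is asked to apply $O$ may apply some other channel $\mathcal N$ with
the same input and output spaces. The {\em disturbance} of $\mathcal N$ is
\[
\Delta(\mathcal N)=1-\bra G(\mathrm{id}\otimes\mathcal N)(\ketbra\Phi\Phi)\ket G .
\]
If $\mathcal N$ has Kraus operators $E_e$, then
$1-\Delta(\mathcal N)=\sum_e|\Tr(O^*E_e)|^2/m^2$.

\subsection{Codes}

We need codes in which several symbols can be recovered at once, from queries that
are locally uniform, in spite of a few wrong answers. For a tuple $w$ of positions,
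$y_w$ is the tuple of symbols of $y$ at those positions.

\begin{definition}
A {\em $(k,L,t)$-corrector} for $C:\bits^n\to\Sigma^m$ consists of a function
$\mathrm{Dec}:\Sigma^L\to\Sigma^k$ and, for each $w\in[m]^k$, a distribution $\mu_w$
on $[m]^L$, such that
\begin{enumerate}
\item Any $2t+1$ or fewer coordinates of $z\sim\mu_w$ are independent and uniform.
\item For all $x$ and all $z$ in the support of $\mu_w$, if $a\in\Sigma^L$ differs
from $C(x)_z$ in at most $t$ places, then $\mathrm{Dec}(a)=C(x)_w$.
\end{enumerate}
\end{definition}

The standard example is the Reed--Muller code. Let $\F$ be a field with $q$
elements, let $\Gamma\subseteq\F$ have size $h\geq2$, and let
$v=\lceil\log n/\log h\rceil$. Identify $[n]$ with a subset of $\Gamma^v$. Let $P_x$
be the polynomial of degree less than $h$ in each of $v$ variables that equals $x_i$
at $i\in[n]$ and vanishes on the rest of $\Gamma^v$. Its total degree is at most
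$d=v(h-1)$. The codeword $C(x)$ lists the values of $P_x$ on $\F^v$, so $\Sigma=\F$
and $m=q^v$, and each $x_i$ is a symbol of $C(x)$. The next lemma combines decoding
along curves~\cite{bfkr,gs} with packed secret sharing~\cite{fy}.

\begin{lemma}\label{lemrm}
Let $L=d(k+2t)+2t+1$. If $q\geq L+k$, then the Reed--Muller code has a
$(k,L,t)$-corrector, which samples and decodes in time $\poly(L,v,\log q)$.
\end{lemma}

\begin{proof}
Fix distinct $a_1,\ldots,a_k,b_1,\ldots,b_L\in\F$. Choose a uniformly random curve
$\kappa:\F\to\F^v$ of degree at most $k+2t$ with $\kappa(a_j)=w_j$ for all $j$, and
query $\kappa(b_1),\ldots,\kappa(b_L)$. The values of a curve of this degree at any
$k+2t+1$ points can be prescribed freely and determine it, which gives the first
property. The polynomial $P_x\circ\kappa$ has degree at most $L-2t-1$. Hence
Reed--Solomon decoding recovers it from $L$ values with at most $t$ errors, and we
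evaluate it at the $a_j$. If decoding fails, $\mathrm{Dec}$ outputs zeros.
\end{proof}

\subsection{Private information retrieval}

A single-server scheme consists of a set-up, possibly empty, that leaves the user
with a classical {\em hint}, and an interactive retrieval protocol. In a retrieval
the user has an index $i$, and either outputs a bit or aborts. It may update its
hint. A user who has aborted takes no further part. We treat a missing or malformed
quantum reply as some fixed state.

An {\em adversary} is a quantum machine that knows $x$ and does the following $Q$
times in succession: it hands the user an index $i$, plays the server in a
retrieval, and is shown the user's output. This is the {\em real} experiment. In
the {\em ideal} experiment the user is replaced by a {\em dummy user}, who knows $x$
but receives neither a hint nor the indices, and who ends each retrieval by
accepting or aborting. If the dummy user accepts, the adversary is shown $x_i$.

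\begin{definition}\label{defpir}
A scheme has {\em error $\eps$} against a class of adversaries if
\begin{enumerate}
\item With the honest server, each retrieval aborts with probability at most
$\eps$, and otherwise outputs $x_i$.
\item There is a dummy user such that for all $x$, all $Q$, and all adversaries in
the class, the adversary's final states in the real and ideal experiments have
distance at most $Q\eps$.
\end{enumerate}
An adversary is {\em truthful} if, whenever it is asked in a look-up for position
$z$, it returns $C(x)_z$ or refuses. A refusal makes the user abort.
\end{definition}

Neither the dummy user's messages nor its decision to abort depend on the indices.
So the definition implies privacy: a server that is not told the indices ends in
states at distance at most $2Q\eps$ for any two index sequences, even if it sees
whether and when the user aborts. It also implies that the user ever outputs a
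wrong bit with probability at most $Q\eps$.

\section{From Many Classical Servers to One Quantum Server}

Throughout this section we fix a code $C:\bits^n\to\Sigma^m$ with $m\geq3$ and a
$(k,L,t)$-corrector, and we write $y=C(x)$. The user wants $y_w$, where
$w=(w^1,\ldots,w^R)$ consists of $R$ tuples from $[m]^k$. It runs the corrector
independently for each tuple, which gives $N=RL$ queries. The argument has three
parts:
\begin{enumerate}
\item A user who can learn two random symbols of $y$ can test a query. The test
rejects with probability at least half the disturbance.
\item A server that is unlikely to disturb more than $t$ queries of any one run of
the corrector can neither learn $w$ nor change the output.
\item If the runs are shuffled together and tests are inserted at random, then
every server is of this kind until it is caught. This takes only $O(L)$ tests,
{\em however large $R$ is}.
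\end{enumerate}

\subsection{Testing a query}

The {\em pair test} picks a uniformly random pair of distinct positions
$u,u'\in[m]$ and a uniform sign $s\in\{\pm1\}$, and sends
\[
\ket\phi=\frac1{\sqrt2}\left(\ket u+s\ket{u'}\right).
\]
It measures the reply with the projector onto $O\ket\phi$, and rejects if the reply
falls outside. The symbols $y_u$ and $y_{u'}$ are needed only for this measurement,
so the user can obtain them after the reply has arrived.

\begin{lemma}\label{lemtest}
The pair test never rejects the query $O$. It rejects a channel $\mathcal N$ with
probability at least $\Delta(\mathcal N)/2$.
\end{lemma}

\begin{proof}
The first claim is clear. For a Kraus operator $E$ of $\mathcal N$, let $A=O^*E$
and
\[
f=\frac{|\Tr A|^2}{m^2},\qquad g=\frac1m\sum_u|A_{uu}|^2,\qquad
g'=\frac1m\sum_{u\neq u'}|A_{uu'}|^2 .
\]
By Cauchy--Schwarz, $f\leq g$. The contribution of $E$ to the acceptance
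probability is $\E|\bra\phi A\ket\phi|^2$. Averaging first over $s$ and then over
$u,u'$, this equals
\[
\frac14\E|A_{uu}+A_{u'u'}|^2+\frac14\E|A_{uu'}+A_{u'u}|^2
\ \leq\ \frac g2+\frac{mf-g}{2(m-1)}+\frac{g'}{m-1}
\ \leq\ \frac{g+f+g'}2 .
\]
Now sum over the Kraus operators. The numbers $f$ add up to $1-\Delta(\mathcal N)$.
The numbers $g+g'=\Tr(A^*A)/m$ add up to at most 1, because $\sum A^*A\leq I$. So
the test accepts with probability at most $1-\Delta(\mathcal N)/2$.
\end{proof}

\subsection{Servers that disturb few queries}\label{ssecfew}

In this subsection there are no tests. Fix a partition of $[N]$ into $R$
{\em tracks} of size $L$. Call $S\subseteq[N]$ {\em light} if it has at most $t$
elements in each track, and {\em heavy} otherwise. Let $\mu$ be the distribution on
$[m]^N$ that fills track $r$, in order, with a sample from $\mu_{w^r}$,
independently for each $r$. Let $\nu$ be the uniform distribution on $[m]^N$.

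A {\em responder} starts with a pure state $\ket\omega$ in a memory $W_0$, and
receives $N$ query registers $Z_1,\ldots,Z_N$ one after another. In round $j$ it
applies an isometry
\[
V_j:Z_j\otimes W_{j-1}\to Z_j\otimes B_j\otimes W_j
\]
and returns $Z_jB_j$, where $B_j$ holds a symbol. In the {\em real run}, the user
draws $z\sim\mu$, sends the states $\ket{z_j}$, measures the replies in the
computational basis, and applies $\mathrm{Dec}$ to the symbols of each track. In
the {\em audit}, which occurs only in the analysis, each $Z_j$ is the second half of
a fresh copy of $\ket\Phi$. The first half and the reply are then measured with
$\{\Pi,I-\Pi\}$. We call round $j$ {\em disturbed} if the outcome is $I-\Pi$, and
let $D$ be the set of disturbed rounds.

The difficulty is that $\mu$ is very far from $\nu$. A responder could behave well
in the audit and badly in the real run, if it could tell which of the two it is in.
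The next lemma says that to tell them apart it must already behave badly in the
audit.

\begin{lemma}\label{lemfew}
Let $\pi$ be the probability that $D$ is heavy, and let $\sigma$ be the final state
of $W_N$ when the queries are basis states drawn from $\nu$. In the real run, the
joint state of the user's output and $W_N$ has distance at most $2\sqrt{N\pi}$ from
$\ketbra{y_w}{y_w}\otimes\sigma$.
\end{lemma}

\begin{proof}
Split $V_j=V_j^0+V_j^1$, where
\[
V_j^0=O\otimes T_j,\qquad T_j=\frac1m\sum_{u\in[m]}\bra{u,y_u}V_j\ket u .
\]
Here $T_j$ maps $W_{j-1}$ to $W_j$. Thus $V_j^0$ answers correctly, and acts on the
memory in a way that does not depend on the query. For $S\subseteq[j]$ with
indicator bits $S_1,\ldots,S_j$, define the vector
\[
\psi_{j,S}(z)=V_j^{S_j}\cdots V_1^{S_1}\ket{z_1,\ldots,z_j}\ket\omega .
\]
For a vector-valued function $f$ of $z$, put
$\|f\|_\mu^2=\E_{z\sim\mu}\|f(z)\|^2$, and likewise for $\nu$. Let $\Tr_U$ be the
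partial trace over all returned registers. We use two facts.

\medskip\noindent
{\bf (a)} {\em Under $\nu$, the functions $\psi_{j,S}$ for different
$S\subseteq[j]$ are orthogonal, and $\|\psi_{j,S}\|_\nu^2=\Pr[D\cap[j]=S]$.}

Indeed, for every memory state $\ket\xi$ we have
\[
\Pi\, V_j\ket\Phi\ket\xi=\ket G\otimes T_j\ket\xi=V_j^0\ket\Phi\ket\xi ,
\]
and hence also $(I-\Pi)V_j\ket\Phi\ket\xi=V_j^1\ket\Phi\ket\xi$. So the unnormalized
state of the audit after $j$ rounds with outcome $S$ is
$m^{-j/2}\sum_{z\in[m]^j}\ket z\otimes\psi_{j,S}(z)$. The measured registers are
not touched again, so these states are orthogonal for different $S$. Their inner
products are those of the $\psi_{j,S}$ under $\nu$.

\medskip\noindent
{\bf (b)} {\em If $S\cup S'$ has at most $2t+1$ elements in each track, then
$\Tr_U\left(\psi_{j,S}(z)\psi_{j,S'}(z)^*\right)$ has the same expectation under
$\mu$ and under $\nu$. In particular, so does the inner product of the two
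vectors.}

Indeed, for $l\in[j]\setminus(S\cup S')$ both vectors have the tensor factor
$\ket{z_l,y_{z_l}}$ in $Z_lB_l$, and depend on $z_l$ in no other way. So the partial
trace depends only on the coordinates of $z$ in $S\cup S'$, and these are uniform
under $\mu$.

\medskip
Let $\Psi(z)=V_N\cdots V_1\ket z\ket\omega=\sum_{S\subseteq[N]}\psi_{N,S}(z)$ be the
final state, and let $\Lambda(z)$ be the part of this sum with $S$ light. We group
the heavy sets by the round in which they become heavy. Let $\mathcal B_j$ consist
of the heavy $S\subseteq[j]$ for which $S\setminus\{j\}$ is light, and put
$\chi_j=\sum_{S\in\mathcal B_j}\psi_{j,S}$. Summing over all continuations after
round $j$ restores the full isometries, so
\[
\Psi(z)-\Lambda(z)=\sum_{j=1}^N V_N\cdots V_{j+1}
\left(\chi_j(z)\otimes\ket{z_{j+1},\ldots,z_N}\right).
\]
The union of two sets in $\mathcal B_j$ consists of $j$ and two light sets, so (b)
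applies to it. With (a) we get
\[
\|\chi_j\|_\mu^2=\|\chi_j\|_\nu^2=\Pr[D\cap[j]\in\mathcal B_j].
\]
These probabilities add up to $\pi$. By the triangle inequality and
Cauchy--Schwarz, $\|\Psi-\Lambda\|\leq\sqrt{N\pi}$ under both $\mu$ and $\nu$. Facts
(a) and (b) also give $\|\Lambda\|_\mu=\|\Lambda\|_\nu\leq1$. Hence, under both
distributions,
\begin{equation}\label{eqclose}
\frac12\left\|\E\,\Psi\Psi^*-\E\,\Lambda\Lambda^*\right\|_1
\leq\frac12\|\Psi-\Lambda\|\left(\|\Psi\|+\|\Lambda\|\right)\leq\sqrt{N\pi}.
\end{equation}

For $z$ in the support of $\mu$, the vector $\Lambda(z)$ is supported on replies
with at most $t$ wrong symbols per track, and these all decode to $y_w$. So the
channel that measures the replies, decodes, and discards the replies maps
$\E_\mu\Lambda\Lambda^*$ to
\[
\ketbra{y_w}{y_w}\otimes\E_\mu\Tr_U(\Lambda\Lambda^*)
=\ketbra{y_w}{y_w}\otimes\E_\nu\Tr_U(\Lambda\Lambda^*),
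\]
where the equality is (b). By (\ref{eqclose}) for $\mu$, the left side is within
$\sqrt{N\pi}$ of the result of the real run. By (\ref{eqclose}) for $\nu$, the right
side is within $\sqrt{N\pi}$ of $\ketbra{y_w}{y_w}\otimes\sigma$.
\end{proof}

\subsection{Many private queries from few tests}\label{ssecsession}

Let $p=8/(R+8)$ and $K=32L$. A {\em session} with targets $w$ is the following
protocol. The honest server applies $O$ to every quantum message and returns the
result. The user never starts a round before the previous one is complete.
\begin{quote}
Choose the partition of $[N]$ into tracks uniformly at random, and draw $z\sim\mu$.
As long as some $z_j$ has not been sent, toss a fresh coin, and perform a test
round with probability $p$ and a data round otherwise.

{\em Data round:} send $\ket{z_j}$ for the next $j$, and measure the reply in the
computational basis.

{\em Test round:} if $K$ tests have already been made, abort. Otherwise send the
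state of a fresh pair test and wait for the reply. Then look up $y_u$ and $y_{u'}$,
finish the test, and abort if it rejects.

At the end, apply $\mathrm{Dec}$ to each track and output the results.
\end{quote}
The {\em dummy session} is the same, except that $z$ is uniform in $[m]^N$ and
nothing is decoded. It does not depend on $w$.

\begin{theorem}\label{thsession}
A session has at most $RL+K$ rounds, of which at most $K$ are tests. With the
honest server it aborts with probability at most $2^{-L}$, and otherwise outputs
$y_w$. For every $w$ and every truthful server, the joint state of the user's
output and the server's memory has distance at most
\[
R\sqrt L\cdot2^{-t}
\]
from the state obtained by running the dummy session with that server and, unless
it aborts, outputting $y_w$.
\end{theorem}

\begin{proof}
The honest server passes all tests, so the user aborts only if the coins call for
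more than $K$ of them. The number $X$ of tests called for before a given data round
is geometric, with $p/(1-p)=8/R$, and so
\[
\E\,(17/16)^X=\frac1{1-1/(2R)}\leq2^{1/R}.
\]
By Markov's inequality, the sum of $RL$ independent copies of $X$ exceeds $K$ with
probability at most $2^L(17/16)^{-32L}\leq2^{-L}$.

Now take any truthful server. We combine it with the user's tests into one
responder. On receiving $Z_j$, the responder first carries out, internally, the
coin tosses, test rounds, and look-ups that precede the $j$th data round. If no
abort has occurred, it passes $Z_j$ to the server and returns the server's reply.
If an abort has occurred, it leaves the server alone and applies $O$ to $Z_j$
itself. We purify all of this into isometries. The memory $W_N$ then contains the
server's memory and a record of whether and when the user aborted. The responder
depends neither on $w$ nor on the partition.

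\medskip\noindent
{\em The number of disturbed rounds.}
Consider the audit of this responder, making each measurement as soon as possible,
and let $Y=|D|$. No round is disturbed after an abort. Fix an integer $l\geq0$. Let
$\eta$ range over the classical histories, up to the start of a data or test round,
in which the session is still running and exactly $l$ data rounds have been
disturbed. Given $\eta$, the server's reply in that round is produced by a channel
$\mathcal N_\eta$. This channel does not depend on the user's fresh coin or on the
test state, because the look-ups come after the reply. So the round is a disturbed
data round with probability $(1-p)\Delta(\mathcal N_\eta)$. By Lemma~\ref{lemtest},
it ends in an abort with probability at least $p\Delta(\mathcal N_\eta)/2$; refused
look-ups and the limit $K$ only add aborts. Summing over $\eta$ gives
\[
\Pr[Y>l]=(1-p)\sum_\eta\Pr[\eta]\Delta(\mathcal N_\eta),\qquad
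\Pr[Y=l]\geq\frac p2\sum_\eta\Pr[\eta]\Delta(\mathcal N_\eta).
\]
Hence $\Pr[Y>l]\leq(R/4)\Pr[Y=l]$. It follows that for every $j\geq0$,
\[
\E\binom Y{j+1}=\sum_l\binom lj\Pr[Y>l]\leq\frac R4\,\E\binom Yj ,
\]
and so $\E\binom Y{t+1}\leq(R/4)^{t+1}$.

\medskip\noindent
{\em Spreading them over the tracks.}
The set $D$ is independent of the random partition. A fixed set of $t+1$ rounds
lies within a single track with probability at most $R^{-t}$. So the probability
$\pi$ that $D$ is heavy, averaged over the partition, satisfies
\[
\E\,\pi\leq R^{-t}\,\E\binom Y{t+1}\leq R\cdot4^{-(t+1)} .
\]
We apply Lemma~\ref{lemfew} to each partition and average. The state $\sigma$ is
the same for all partitions, and the distance is at most
$2\sqrt{N\,\E\pi}\leq R\sqrt L\,2^{-t}$. Finally, in both states we replace the
output by ``abort'' if $W_N$ records an abort, and discard the rest of $W_N$ except
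for the server's memory. This turns them into the two states of the theorem.
\end{proof}

\noindent{\bf Remarks:}

{\bf (1)} The user must stop at the first rejected test. A server that keeps every
query will be caught in any case, but privacy requires catching it before it has
kept too many.

{\bf (2)} The theorem is consistent with the lower bounds of~\cite{nayak,bb}. Their
server runs on a superposition of databases, whereas our tests compare its replies
with one fixed codeword. In the terminology of~\cite{abcgls}, the look-ups anchor
the execution to a classical database.

\section{Private Information Retrieval with Polylogarithmic Cost}

Let $n\geq4$, and let $\lambda\geq\log\log n$ be an integer. We use the Reed--Muller
code, with
\[
k=t=2\lambda+20+\lceil3\log d\rceil
\]
and with $q$ the least power of 2 that is at least $7dt$. Then $q\geq h$,
$L=3dt+2t+1\leq6dt$, and $L+k\leq q$, so Lemma~\ref{lemrm} applies. We have
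$2^{-L}\leq2^{-\lambda}$, and for every $R\leq385d$,
\begin{equation}\label{eqerror}
R\sqrt L\,2^{-t}\leq2^{10}d^{3/2}\sqrt t\,2^{-t}\leq2^{10}d^{3/2}2^{-t/2}
\leq2^{-\lambda}.
\end{equation}
A round, including any look-ups, costs $O(v\log q)$ qubits. The user can prepare
and measure the states of the pair test with $O(v\log q)$ Hadamard, Pauli, and
CNOT gates. There are two useful choices of $h$.

\medskip\noindent
{\em Low communication.} Take $h=2$. Then $d=v=\lceil\log n\rceil$ and
$t=O(\lambda)$. So $L=O(\lambda\log n)$, and a round costs $\tO(\log n)$ qubits.
The server need not store $C(x)$, as it can evaluate $P_x$ reversibly in time
$n\cdot\poly(\lambda,\log n)$.

\medskip\noindent
{\em Short table.} Fix $\alpha>0$ and take
$h=\lceil(\lambda\log n)^{2/\alpha}\rceil$. Again $t=O(\lambda)$, and now
$d,L,q\leq\poly(\lambda,\log n)$. Since $q<14vth=O(h\lambda\log n)$, we have
$q\leq h^{1+\alpha}$ once $\lambda\log n$ is large enough, and then
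$m=q^v\leq(hn)^{1+\alpha}$.

\medskip
We say that a scheme {\em can be made doubly efficient} if for every fixed
$\alpha>0$ it has a version with the same error and the following costs. The server
stores a classical table of $n^{1+\alpha}\poly(\lambda,\log n)$ bits. The hint, the
communication, and the time of both parties per retrieval are
$\poly(\lambda,\log n)$, where a quantum query to a bit of the table counts as one
step.

\subsection{Truthful servers}

\begin{theorem}\label{thtruthful}
There is a single-server quantum PIR scheme without set-up that has error
$2^{-\lambda}$ against truthful adversaries. A retrieval takes $O(\lambda\log n)$
rounds and $\tO(\lambda\log^2n)$ qubits. The scheme can be made doubly efficient.
\end{theorem}

\begin{proof}
To retrieve $x_i$, run a session with $R=1$ and $w^1=(i,\ldots,i)$. Output the
first decoded symbol if it is a bit, and 0 otherwise. The dummy user runs the dummy
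session. By Theorem~\ref{thsession} and (\ref{eqerror}), applied for each value of
the index that the adversary chooses, replacing one real retrieval by an ideal one
moves the state by at most $2^{-\lambda}$. We replace the $Q$ retrievals one at a
time. There are at most $33L$ rounds, and the two choices of $h$ give the claimed
costs.
\end{proof}

\begin{corollary}\label{cortwo}
There is an interactive two-server quantum PIR scheme with the same costs, without
set-up or prior entanglement, that has error $2^{-\lambda}$ against an arbitrary
adversary controlling either one of the servers. The second server is classical.
\end{corollary}

\begin{proof}
Send the quantum messages to the first server and the look-ups to the second. If
the second server is honest, the two together form a truthful server, even if the
second tells the first all it sees. If the first server is honest, all data rounds
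are answered correctly, and the second server's view and the user's aborts are
distributed exactly as in the dummy session.
\end{proof}

\subsection{Arbitrary servers and a hint that renews itself}

\begin{theorem}\label{thhint}
There is a single-server quantum PIR scheme with a secret classical hint of
$\tO(\lambda\log^2n)$ bits that has error $2^{-\lambda}$ against all adversaries.
A retrieval takes $O(\lambda\log^2n)$ rounds and $\tO(\lambda\log^3n)$ qubits. The
set-up is one pass of the user over $x$, and the user needs only
$\poly(\lambda,\log n)$ memory throughout. The scheme can be made doubly efficient.
\end{theorem}

\begin{proof}
A {\em fresh hint} consists of $K$ independent, uniformly random pairs of distinct
positions, together with the symbols of $y=C(x)$ at these positions. It has
$2K(v+1)\log q$ bits. Each symbol $P_x(u)$ is a linear combination of the bits of
$x$, whose coefficients are Lagrange polynomials evaluated at $u$. So the user can
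choose the positions in secret, and accumulate the symbols in one pass over $x$.

To retrieve $x_i$, the user chooses $K$ new random pairs. It runs a session whose
targets are $i$ and the $2K$ new positions, padded with copies of $i$. This needs
\[
R=\lceil(64L+1)/t\rceil\leq385d
\]
tuples. The $j$th test of the session uses the $j$th pair of the old hint, so no
look-ups are made. If the session does not abort, the user outputs the symbol
decoded for $i$ (or 0 if it is not a bit). It erases the old hint, and keeps the new
pairs with their decoded symbols. The dummy user, who knows $x$, runs the dummy
session and answers the look-ups itself. With the honest server all decoded symbols
are right, so the first condition of Definition~\ref{defpir} follows from
Theorem~\ref{thsession}.

For the second condition, let $\rho_j$ be the joint state of the adversary and the
hint after $j$ real retrievals. Let $\rho_j'$ be the state of the adversary after
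$j$ ideal retrievals, together with an independent fresh hint if there has been no
abort. Then $\rho_0=\rho'_0$. It suffices to show that one real retrieval takes
$\rho'_j$ to within $2^{-\lambda}$ of $\rho'_{j+1}$, since by induction $\rho_Q$ is
then within $Q2^{-\lambda}$ of $\rho'_Q$.

So start from $\rho_j'$, assume that there has been no abort, and condition on the
index $i$ and on the new pairs. The old hint is still fresh and independent of the
adversary. Reading its next pair is therefore the same as drawing a pair on the
spot and looking it up. Thus the retrieval is exactly a session with a truthful
server, namely one that runs the adversary and answers the look-ups without showing
them to the adversary. By Theorem~\ref{thsession} and (\ref{eqerror}), up to
distance $2^{-\lambda}$ we may replace it by the dummy session with correct outputs.
After this replacement, the abort and the adversary's state do not depend on the
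new pairs, and the symbols stored with the pairs are correct. Averaging over the
pairs and $i$ gives $\rho'_{j+1}$.

A retrieval has $RL+K=O(d^2t)$ rounds, and the two choices of $h$ give the claimed
costs.
\end{proof}

No trusted party is needed for the set-up. The server may send the database itself.
The user reads it in the computational basis, sends nothing back, and we define $x$
to be the string that was read. So $Q$ adaptive retrievals cost
$n+Q\cdot\poly(\lambda,\log n)$ qubits in all, for a user with
$\poly(\lambda,\log n)$ memory. The linear cost that Nayak's bound demands is paid
only once.

\subsection{Signed databases}

In {\em public-key} doubly efficient PIR~\cite{bipw}, an honest owner encodes the
database once and publishes a short key, after which any user can query the server
without a hint. We obtain a quantum version from any signature scheme that
polynomial-size quantum circuits cannot forge, given signatures on classical
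messages of their choice. Such schemes exist if quantum-secure one-way functions
do~\cite{rompel,song}. Low quantum communication from one-way functions is not new
in itself: see~\cite{hpy2} and the quantum PIR protocol on which it builds. Here we
also get polylogarithmic server time, and privacy that survives a later break of
the assumption.

\begin{theorem}\label{thsigned}
Assume such a signature scheme, with security parameter $\lambda$, and let
$n,Q\leq\poly(\lambda)$. There is a doubly efficient single-server quantum PIR scheme
in which an honest owner prepares the server's table and the user holds only a
public key. With the honest server, a retrieval aborts with probability at most
$2^{-\lambda}$ and is otherwise correct. For every adversary of polynomial size,
the final states in the real and ideal experiments have trace distance negligible
in $\lambda$.
\end{theorem}

\begin{proof}
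Use the short-table version of Theorem~\ref{thtruthful}. The owner signs each pair
$(z,y_z)$, adds the signatures to the table, and publishes the verification key. A
look-up must be answered with a valid signature, or else the user aborts. Consider a
modified user who knows $x$ and also aborts on a validly signed wrong symbol. The
two users behave identically until such a symbol appears. That event is a forgery,
by a polynomial-size circuit that was given $m$ signatures, so it has negligible
probability. For the modified user every bad answer to a look-up amounts to a
refusal, so the adversary is in effect truthful and Theorem~\ref{thtruthful}
applies. The dummy user makes the same checks as the modified user.
\end{proof}

Since the bound is on trace distance, unlimited computation after the last
retrieval does not help the adversary.

\section{Separating Classical from Quantum PIR}

The classical lower bounds need much less than Definition~\ref{defpir}. Call a
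classical scheme {\em weakly secure for $Q$ retrievals} if the following holds for
every $x$, with the honest server. For every fixed sequence of $Q$ indices, each
output is correct with probability at least $19/20$. For every two such sequences,
the transcripts of the retrievals have total variation distance at most $1/20$. Any
number of rounds is allowed. The first bound below goes back to~\cite{cgks}, and the
second is the information-theoretic case of a bound in~\cite{hpy}.

\begin{theorem}\label{thlower}
Consider a classical single-server scheme that communicates at most $c$ bits per
retrieval.
\begin{enumerate}
\item If it has no set-up and is weakly secure for one retrieval, then $c\geq n/2$.
\item If it has an arbitrary set-up that leaves the user with $s$ bits, and is
weakly secure for $4(s+1)$ retrievals, then
$c\geq\frac14\left\lfloor\frac n{4(s+1)}\right\rfloor$.
\end{enumerate}
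\end{theorem}

An adversary that follows a classical protocol and records the transcript is
truthful. So a classical scheme with error $\eps$, even against truthful
adversaries only, is weakly secure for $Q$ retrievals whenever $2Q\eps\leq1/20$.
Taking $\lambda=\lceil\log n\rceil$ in Theorems~\ref{thtruthful} and~\ref{thhint}
gives the two separations.

\begin{corollary}
Consider single-server PIR with error $1/n$. Against truthful adversaries and
without set-up, $\tO(\log^3n)$ qubits per retrieval suffice, while classical schemes
need $\Omega(n)$ bits. Against all adversaries and with a hint of $\tO(\log^3n)$
bits, $\tO(\log^4n)$ qubits per retrieval suffice, while classical schemes with a
hint of polylogarithmic length need $n/\mathrm{polylog}(n)$ bits.
\end{corollary}

\begin{thebibliography}{99}\small

\bibitem{abcgls} D.~Aharonov, Z.~Brakerski, K.-M.~Chung, A.~Green, C.-Y.~Lai, and
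O.~Sattath. On quantum advantage in information theoretic single-server PIR.
{\em Eurocrypt}, 2019. arXiv:1902.09768.

\bibitem{bpp} M.~Ball, V.~Podolskii, and M.~Prior. Quasipolynomial-size private
simultaneous messages, improved PIR and LDC. arXiv:2612.15483, 2026.

\bibitem{br} J.~Bartusek and J.~Raizes. Secret sharing with certified deletion.
{\em Crypto}, 2024.

\bibitem{bb} \"A.~Baumeler and A.~Broadbent. Quantum private information retrieval
has linear communication complexity. {\em Journal of Cryptology}, 28, 2015.
arXiv:1304.5490.

\bibitem{bf} D.~Beaver and J.~Feigenbaum. Hiding instances in multioracle queries.
{\em STACS}, 1990.

\bibitem{bfkr} D.~Beaver, J.~Feigenbaum, J.~Kilian, and P.~Rogaway. Security with low
communication overhead. {\em Crypto}, 1990.

\bibitem{bim} A.~Beimel, Y.~Ishai, and T.~Malkin. Reducing the servers' computation
in private information retrieval: PIR with preprocessing. {\em Crypto}, 2000.

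\bibitem{bb84} C.~Bennett and G.~Brassard. Quantum cryptography: Public key
distribution and coin tossing. {\em IEEE International Conference on Computers,
Systems and Signal Processing}, 1984.

\bibitem{bipw} E.~Boyle, Y.~Ishai, R.~Pass, and M.~Wootters. Can we access a database
both locally and privately? {\em TCC}, 2017.

\bibitem{cgks} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan. Private
information retrieval. {\em Journal of the ACM}, 45(6), 1998.

\bibitem{ck} H.~Corrigan-Gibbs and D.~Kogan. Private information retrieval with
sublinear online time. {\em Eurocrypt}, 2020.

\bibitem{dfns} I.~Damg{\aa}rd, J.~Funder, J.~B.~Nielsen, and L.~Salvail.
Superposition attacks on cryptographic protocols. {\em ICITS}, 2013.

\bibitem{dg} Z.~Dvir and S.~Gopi. 2-server PIR with subpolynomial communication.
{\em Journal of the ACM}, 63(4), 2016.

\bibitem{fy} M.~Franklin and M.~Yung. Communication complexity of secure
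computation. {\em STOC}, 1992.

\bibitem{gs} P.~Gemmell and M.~Sudan. Highly resilient correctors for polynomials.
{\em Information Processing Letters}, 43(4), 1992.

\bibitem{glm} V.~Giovannetti, S.~Lloyd, and L.~Maccone. Quantum private queries.
{\em Physical Review Letters}, 100, 2008. arXiv:0708.2992.

\bibitem{hr} A.~Henzinger and S.~Ragavan. Doubly-efficient private information
retrieval from modular forms. arXiv:2611.11859, 2026.

\bibitem{hpy} A.~Hoover, G.~Persiano, and K.~Yeo. Lower bounds for PIR with
preprocessing from blackbox cryptography. arXiv:2607.06451, 2026.

\bibitem{hpy2} A.~Hoover, G.~Persiano, and K.~Yeo. On the (quantum) communication
complexity of secure MPC from a random oracle. arXiv:2611.04052, 2026.

\bibitem{ips} Y.~Ishai, M.~Prabhakaran, and A.~Sahai. Founding cryptography on
oblivious transfer -- efficiently. {\em Crypto}, 2008.

\bibitem{isw} Y.~Ishai, E.~Shi, and D.~Wichs. PIR with client-side preprocessing:
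Information-theoretic constructions and lower bounds. {\em Crypto}, 2024.

\bibitem{kllr} I.~Kerenidis, M.~Lauri\`ere, F.~Le Gall, and M.~Rennela. Privacy in
quantum communication complexity. arXiv:1409.8488, 2014.

\bibitem{kdw} I.~Kerenidis and R.~de Wolf. Exponential lower bound for 2-query
locally decodable codes via a quantum argument. {\em STOC}, 2003. quant-ph/0208062.

\bibitem{legall} F.~Le Gall. Quantum private information retrieval with sublinear
communication complexity. {\em Theory of Computing}, 8, 2012. arXiv:1107.5881.

\bibitem{lmw} W.-K.~Lin, E.~Mook, and D.~Wichs. Doubly efficient private information
retrieval and fully homomorphic RAM computation from Ring LWE. {\em STOC}, 2023.

\bibitem{lc} H.-K.~Lo and H.~F.~Chau. Unconditional security of quantum key
distribution over arbitrarily long distances. {\em Science}, 283, 1999.

\bibitem{nayak} A.~Nayak. Optimal lower bounds for quantum automata and random access
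codes. {\em FOCS}, 1999.

\bibitem{nc} M.~Nielsen and I.~Chuang. {\em Quantum Computation and Quantum
Information}. Cambridge University Press, 2000.

\bibitem{rompel} J.~Rompel. One-way functions are necessary and sufficient for secure
signatures. {\em STOC}, 1990.

\bibitem{song} F.~Song. A note on quantum security for post-quantum cryptography.
{\em PQCrypto}, 2014.

\bibitem{oqram} S.~Xu, Y.~Tan, Y.~Ding, and J.~Szefer. OQRAM: Oblivious quantum random
access memory for securing delegated quantum queries. arXiv:2607.27171, 2026.

\bibitem{piano} M.~Zhou, A.~Park, W.~Zheng, and E.~Shi. Piano: Extremely simple,
single-server PIR with sublinear server computation. {\em IEEE Symposium on Security
and Privacy}, 2024.

\end{thebibliography}

\appendix

\section{Lower Bounds for Classical Schemes}\label{applower}

We prove Theorem~\ref{thlower}. Let the database $X$ be uniformly random, let $S$ be
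the hint, let $U$ be the user's coins after the set-up, and let $T$ be the transcript
of the retrievals. We write $H$ both for Shannon entropy and for the binary entropy
function. A given transcript occurs exactly when it is consistent with $(S,U)$ and
also with the server's data and coins. Since $U$ is independent of everything else,
it follows that $U$ is independent of $X$ given $(S,T)$.

For the first part, let $T_i$ be the transcript for index $i$. By resampling $U$, we
can predict $X_i$ from $T_i$ with error at most $1/20$. The same predictor, applied
to $T_1$, has error at most $1/10$. Fano's inequality gives
\[
n-c\leq H(X\mid T_1)\leq nH(1/10)\leq n/2 .
\]

For the second part, put $Q=4(s+1)$ and $g=\lfloor n/Q\rfloor$, and assume $g\geq1$.
Take $g$ disjoint blocks of $Q$ indices. Let $X^b$ be the part of $X$ in block $b$,
and let $T_b$ be the transcript when the user retrieves that block. The outputs are
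a function of $(S,T_b,U)$, so by Fano's inequality
\[
H(X^b\mid T_b)\leq s+H(X^b\mid S,T_b)=s+H(X^b\mid S,T_b,U)\leq s+QH(1/20).
\]
We can couple $T_1$ and $T_b$, with the same $X$, so that they differ with
probability at most $1/20$. Conditioning on whether they differ costs at most one
bit, and gives
\[
H(X^b\mid T_1)\leq1+Q/20+H(X^b\mid T_b)\leq s+1+Q/2=3Q/4 .
\]
The transcript $T_1$ has at most $Qc$ bits, so
\[
gQ-Qc\leq H(X^1\cdots X^g\mid T_1)\leq3gQ/4 ,
\]
and $c\geq g/4$.

\section{Extension to Single-Qubit Users}\label{appqubit}

The pair test uses entangled states, and the user holds the reply during the
look-ups. Neither is necessary.

\begin{theorem}
Theorems~\ref{thtruthful} and~\ref{thhint} hold, with $\poly(\lambda,\log n)$ in place
of the explicit bounds on rounds, communication, and hint length, for a user who only
prepares single qubits in the computational or Hadamard basis and measures each
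returned qubit on arrival in one of these bases.
\end{theorem}

\begin{proof}
We first make the code binary. Take $q$ as before, let $\varphi:\F\to\F_2$ be
$\F_2$-linear with $\varphi(1)=1$, and put $y_z=\varphi(P_x(z))$. The values of a
univariate polynomial of degree less than $q-1$ sum to zero over $\F$. Since
$d(2t+1)<q-1$, every curve $\kappa$ of degree at most $2t+1$ therefore satisfies
\[
y_{\kappa(0)}=\bigoplus_{b\neq0}y_{\kappa(b)} .
\]
For a random such curve with $\kappa(0)=w$, any $2t+1$ of the other points are
independent and uniform. Taking the majority over $2t+1$ independent curves gives a
$(1,L,t)$-corrector with $L=(2t+1)(q-1)$.

Next we replace the pair test. Positions are strings of $\log m$ bits. The user does
one of the following, each with probability $1/2$.
\begin{enumerate}
\item Send $\ket u$ for a uniform $u$, and measure the reply in the computational
basis. Then look up $y_u$, and reject unless the outcome was $(u,y_u)$.
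\item Send a uniformly random Hadamard basis state $\ket{\hat u}$, and measure the
reply in the Hadamard basis. Reject if the symbol qubit is $\ket+$ and the other
qubits are not $\ket{\hat u}$.
\end{enumerate}
Sending a uniform element of a real orthonormal basis is the same as sending half of
$\ket\Phi$ and measuring the other half in that basis. So this test rejects
$\mathcal N$ with probability $\frac12\Tr((F_1+F_2)\rho)$, where
$\rho=(\mathrm{id}\otimes\mathcal N)(\ketbra\Phi\Phi)$ and
\[
F_1=I-\sum_u\ketbra{u,u,y_u}{u,u,y_u},\qquad
F_2=\Big(I-\sum_u\ketbra{\hat u,\hat u}{\hat u,\hat u}\Big)\otimes\ketbra++ .
\]
Both projectors annihilate $\ket G$, so the honest server always passes. Let $\psi$
be a unit vector orthogonal to $\ket G$, and put $e_1=\|F_1\psi\|$ and
$e_2=\|F_2\psi\|$. Then $\xi=\psi-F_1\psi$ has the form $\sum_z\beta_z\ket{z,z,y_z}$
with $\sum_z\beta_z=0$. Because $\langle\hat u,\hat u|z,z\rangle=1/m$ for all $u$ and
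$z$, we have $\|F_2\xi\|=\|\xi\|/\sqrt2$. Hence $\|\xi\|\leq\sqrt2(e_1+e_2)$, and
\[
1=e_1^2+\|\xi\|^2\leq5(e_1^2+e_2^2).
\]
So $F_1+F_2\geq(I-\Pi)/5$, and the test rejects with probability at least
$\Delta(\mathcal N)/10$.

Theorem~\ref{thsession} used the pair test only through Lemma~\ref{lemtest}. With the
new test, take $p=40/(R+40)$ and $K=160L$, and use $81/80$ in place of $17/16$. The
bound $2^{-L}$ on honest aborts and the inequality $\Pr[Y>l]\leq(R/4)\Pr[Y=l]$ are
then unchanged, and so is the conclusion of that theorem. For
Theorem~\ref{thtruthful} we take $R=1$. For Theorem~\ref{thhint}, a fresh hint
consists of $K$ independent uniform positions with their symbols, and we take
$R=K+1$. In both cases $R,L=O(dt^2)$, so some $t=O(\lambda+\log d)$ makes
$R\sqrt L\,2^{-t}\leq2^{-\lambda}$. The rest of the two proofs is the same.
\end{proof}

\end{document}
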